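# Limiting Distributions of Consistent Bernoulli VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The encoder and decoder of a variational autoencoder (VAE) define a Markov chain, whose limiting distribution can serve as a generative model. If the two are consistent and have factorised Bernoulli outputs with finite logits, this distribution is a harmonium, however deep the networks are. We ask which distributions can be reached when the inconsistency only tends to zero while the chain keeps mixing. The answer is every distribution with connected support. Once units may saturate, one fixed encoder with $2n-2$ latent bits is exactly consistent with a factorised decoder for every distribution on $n$ bits, and the resulting chain is Glauber dynamics. No consistent pair is more than $n$ times faster. We also show that exactly $n-1$ latent bits are needed to represent all positive distributions, and that $n+O(\log n)$ bits preserve rapid mixing. For generic distributions with bounded density ratio, the optimal relaxation time with $k\ge 3n$ latent bits is of order $1+n/\log k$.

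## 1 INTRODUCTION

A VAE consists of a decoder $p(x\mid z)$ and an encoder $q(z\mid x)$. Flach et al. (2024) train them as two players with the utilities

$$
L_p=\mathbb E_{\pi(x)}\mathbb E_{q(z\mid x)}\log p(x\mid z),\qquad 
L_q=\mathbb E_{\pi(z)}\mathbb E_{p(x\mid z)}\log q(z\mid x). \tag{1}
$$

Neither marginal has to be known in closed form. A joint model is obtained by sampling from the two conditionals in turn and taking the limiting distribution of this chain.

Two properties matter for such a model. The pair should be *consistent*, meaning that $p$ and $q$ are the conditionals of one joint distribution, and the chain should mix quickly. Consistency appears to be expensive. For conditionals from exponential families it forces the joint distribution to be a harmonium (Arnold and Strauss, 1991; Shekhovtsov et al., 2022). With $n$ binary pixels and $k$ binary latent variables, this is the restricted Boltzmann machine

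$$
m(x,z)\propto\exp\bigl[\langle x,Wz\rangle+\langle a,x\rangle+\langle b,z\rangle\bigr]. \tag{2}
$$

Counting parameters shows that (2) needs $k\ge 2^n/(n+1)-1$ to represent all positive distributions. Because of this collapse, Flach et al. settle for approximate consistency. The known way to avoid (2) with vanishing inconsistency is to approach a deterministic invertible map, but then the chain stops moving.

In this work we ask whether a pair whose inconsistency tends to zero, and whose chain keeps mixing, must approach a harmonium. It need not. Limits of such pairs are exactly consistent, may contain saturated units, and can have any limiting distribution with connected support. The reason is that independent latent bits can encode the operation "erase exactly one pixel, chosen at random". We then determine what consistency does cost in speed and in latent size.

Section 2 fixes the setting and Section 3 states the main results. Section 4 extends the construction to other models. We then discuss related work and give examples on which the bounds are attained. Proofs are in the appendix.

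## 2 PROBLEM FORMULATION

Let $x\in\{0,1\}^n$ with $n\ge2$, and let $z\in\{0,1\}^k$. A *pair* consists of factorised conditionals

$$
p(x\mid z)=\prod_{i=1}^n p_i(x_i\mid z),\qquad q(z\mid x)=\prod_{j=1}^k q_j(z_j\mid x),
$$

whose Bernoulli parameters are arbitrary functions with values in $[0,1]$. Its chain has the kernel $K(x,x')=\sum_z q(z\mid x)p(x'\mid z)$. We write $\beta(t)$ for the largest total variation distance between two rows of $K^t$.

*Soft pairs.* A pair is soft if all its parameters lie in $(0,1)$. This is the Bernoulli model of Flach et al. with unrestricted networks. The chain then has unique stationary marginals $m(x)$ and $m(z)$. The limiting distribution is the average of the two joints

$$
m(x)q(z\mid x)\quad\text{and}\quad m(z)p(x\mid z). \tag{3}
$$

We call their total variation distance the *inconsistency* of the pair.

*Representations.* Let $\pi$ be a distribution on $\{0,1\}^n$ whose support $\Omega$ has at least two points. A pair *represents* $\pi$ if

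$$
m(x,z):=\pi(x)q(z\mid x)=m(z)p(x\mid z) \tag{4}
$$

for some distribution $m(z)$, and $\pi$ is the only stationary distribution of $K$. On $\Omega$ the kernel is then reversible and positive semidefinite. Its relaxation time, the inverse of its spectral gap, is

$$
T=\sup_f\frac{\operatorname{Var}_\pi f}{\mathbb E\operatorname{Var}(f\mid z)},
$$

where $f$ ranges over non-constant functions on $\Omega$. Let $T_k(\pi)$ be the infimum of $T$ over all pairs with $k$ latent bits that represent $\pi$.

Our benchmark is *Glauber dynamics*, which picks a pixel $i$ uniformly and resamples it from $\pi(x_i\mid x_{-i})$. Its relaxation time $T_G(\pi)$ is finite exactly when $\Omega$ is *connected* by single-pixel flips. A *face* of the cube is obtained by fixing some of the pixels, and an *edge* is a face of dimension one. Every distribution supported on an edge factorises.

## 3 CONSISTENCY BEYOND HARMONIUMS

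We start with two bits $a,b$ and a two-bit code, which we read as a statement about them:

| code | $00$ | $11$ | $01$ | $10$ |
|---|---|---|---|---|
| statement | $b=0$ | $b=1$ | $a=0$ | $a=1$ |

Exactly two of the statements are true, and their codes differ in one bit. A random choice between them is therefore a factorised encoder, which reveals either $a$ or $b$. We call it a *switch*. Its support is that of the classical example of Moussouris (1974).

Now take a full binary tree whose leaves are the pixels. Identify each node $v$ with the set of pixels below it, and call $\sum_{i\in v}x_i \bmod 2$ its parity. At each of the $n-1$ inner nodes, apply an independent switch to the parities of the two children. A child $c$ of $v$ stays hidden with probability $|c|/|v|$. We call the result the *tree encoder*. It has $2n-2$ latent bits and does not depend on the data distribution.

**Universality.** Following the hidden children from the root leads to a uniformly random pixel. The revealed parities determine all other pixels and do not involve this one.

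**Theorem 1.**

(a) *For every $\pi$ with connected support, the tree encoder belongs to a pair that represents $\pi$. The chain of this pair is Glauber dynamics.*

(b) *If a pair represents $\pi$, then the support of $\pi$ is connected and $T\ge T_G(\pi)/n$.*

*In particular, $T_G(\pi)/n\le T_k(\pi)\le T_G(\pi)$ for all $k\ge 2n-2$.*

A family of distributions thus has consistent pairs with polynomial relaxation time if and only if its Glauber dynamics has polynomial relaxation time. The networks in (a) are small. They need $O(n)$ Boolean operations and one evaluation of a conditional $\pi(x_i\mid x_{-i})$, so every efficiently computable energy function yields an efficient, exactly consistent pair.

**Finite Logits.** The tree encoder is not soft. The next statement shows that representations are precisely the limits of soft pairs that become consistent and keep mixing.

**Proposition 1.**

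(a) *Let a pair with $\beta(t)\le1/4$ represent $\pi$, and let $0<\delta\le1/8$. Clip its parameters to $[\eta,1-\eta]$, where $\eta=\delta/(t(n+k))$. The resulting soft pair has $\beta(t)\le1/2$ and inconsistency at most $6\delta$. Its marginal $m(x)$ is within $2\delta$ of $\pi$ in total variation.*

(b) *Fix $n,k,t$. Suppose a sequence of soft pairs has $\beta(t)\le1/2$, inconsistency tending to zero and $m(x)\to\pi$. Then a pair with $\beta(t)\le1/2$ represents $\pi$.*

With logits bounded by $B$, the inconsistency can therefore be made exponentially small in $B$ while the mixing time stays bounded.

**Speed.** The harmonium theorem survives in a local form. Call $r(x)=\prod_i r_i(x_i)$ a *product function* if all $r_i\ge0$. A function has *harmonium form with $k$ factors* if it equals

$$
r^{(0)}\prod_{j=1}^k\bigl(1+r^{(j)}\bigr) \tag{5}
$$

for product functions $r^{(0)},\dots,r^{(k)}$. The pixel marginal of (2) has this form. For a code with $m(z)>0$, let $F_z$ be the support of $p(\cdot\mid z)$, which is a face.

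**Proposition 2.** *Let a pair with $k$ latent bits represent $\pi$. Then the restriction of $\pi$ to every face $F_z$ has harmonium form with $k$ factors, and*

$$
\mathbb E\dim F_z\ \ge\ \frac4T\sum_{i=1}^n\operatorname{Var}_\pi x_i .
$$

A fast chain needs large faces, and on large faces (5) is a real restriction. This trade-off is sharp. For $R>1$ let $\mathcal P_R$ be the set of distributions with $\max\pi\le R\min\pi$.

**Theorem 2.** *Let $3n\le k\le2^n$. Put $d_-=\lfloor\log_2(k-2n)\rfloor$, and let $d_+$ be the largest integer $d$ with $2^d\le(k+1)(d+1)$. Then*

$$
\frac{n}{R\,d_+}\ \le\ T_k(\pi)\ \le\ R\Bigl\lceil\frac n{d_-}\Bigr\rceil .
$$

*The upper bound holds for every $\pi\in\mathcal P_R$, and the lower bound for Lebesgue-almost every $\pi\in\mathcal P_R$.*

Both $d_-$ and $d_+$ equal $(1+o(1))\log_2k$. For fixed $R$ and generic $\pi\in\mathcal P_R$ we obtain

$$
T_k(\pi)=\Theta(n/\log k).
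$$

Since always $T_G\ge n$, already $3n$ latent bits beat Glauber dynamics on this class by a factor of order $\log n$. A bounded relaxation time generically requires exponentially many latent bits, as a harmonium does.

**Latent Size.** The number of latent bits in Theorem 1 can be halved if the encoder may depend on $\pi$.

**Theorem 3.**

(a) *The least $k$ with which every positive distribution on $\{0,1\}^n$ can be represented is $n-1$.*

(b) *There is an absolute constant $C$ such that every $\pi$ with connected support is represented by a pair with $k\le n+C\log n$ and $T\le n^C\,T_G(\pi)$.*

The proof is in Appendix B. For (b) we thin out the moves of Glauber dynamics until each state is responsible for a bounded number of them. A nearly exact copy of $x$ then locates $x$ up to a bounded Hamming distance, and $O(\log n)$ switches reduce the remaining ambiguity to an edge. Our constant $C$ is large.

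The latent size in (b) is optimal up to $O(\log n)$, even among rapidly mixing distributions. Indeed, a represented distribution is a mixture of $2^k$ product distributions. Counting parameters gives $k\ge n-\log_2(n+1)$ for almost every $\pi$.

## 4 FURTHER MODELS AND LEARNING SETUPS

**Equilibria.** A pair that represents $\pi$ is a Nash equilibrium of (1) for the marginals $\pi(x)$ and $\pi(z)=m(z)$. Both players are then trained on $m(x,z)$, and each already uses its true conditional. With the prior $m(z)$, the evidence lower bound attains its largest possible value $\mathbb E_\pi\log\pi(x)$.

This prior is implicit, which the game permits. For the tree encoder, and decoders that copy the revealed pixels and predict the hidden one from them, the utility $L_p$ is the pseudo-likelihood $\frac1n\sum_i\mathbb E_\pi\log p(x_i\mid x_{-i})$ of Besag (1975).

**Prescribed Encoders.** The encoder of a harmonium has affine logits. With saturated units, any soft encoder, such as a deep hashing network, can be part of a consistent pair.

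**Proposition 3.** *Let $\pi$ have connected support. Let $q_0(s\mid x)$ be a factorised encoder with*

$$
\sum_s\min\{q_0(s\mid x),q_0(s\mid y)\}\ge\omega>0
$$

*for all adjacent $x,y\in\Omega$. Appending the tree encoder to $q_0$ gives the encoder of a pair that represents $\pi$ with $T\le T_G(\pi)/\omega$.*

**Factor Graphs.** Let $\pi(x)\propto\prod_A\psi_A(x_A)$ have connected support, and apply a separate tree encoder to each set $A$. A pixel stays hidden if all trees containing it select it. Hidden pixels share no factor, so their posterior factorises. This represents $\pi$ with $2\sum_A(|A|-1)$ latent bits and resamples pixel $i$ with probability $\prod_{A\ni i}|A|^{-1}$ in each step. For factor graphs of bounded degree, a constant fraction of the pixels is resampled on average.

**Categorical Variables and Three Groups.** If the pixels take $M$ values, replace parities by sums modulo $M$ and each switch by one categorical variable with $2M$ values. The proof of Theorem 1(a) carries over, with $M$ solutions in place of two. Applied to the concatenation of a discrete image $x$ and a segmentation $s$, it gives consistent factorised conditionals $p(x\mid s,z)$, $p(s\mid x,z)$ and $q(z\mid x,s)$ for any positive $\pi(x,s)$. This is the structure of the three-player model of Flach et al.

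## 5 RELATED WORK

**Consistent VAEs.** The closest work is by Shekhovtsov et al. (2022). They derive (2) from the theorem of Arnold and Strauss (1991). They also prove an approximate version, with error $\varepsilon/(2\alpha^2)+o(\varepsilon)$, when the variational gap is $\varepsilon$ and all encoder and posterior probabilities are at least $\alpha$. The exceptions they describe are nearly deterministic models, following Dai and Wipf (2019). Our results show that their lower bound on probabilities cannot be replaced by a mixing assumption. The first part of Proposition 2 is a local version of the Arnold–Strauss theorem.

Liu et al. (2021) give criteria for compatibility and uniqueness that allow general supports. Schlesinger et al. (2026) develop models defined by limiting distributions further, and discuss the tension between fit and consistency.

**Markov Fields with Zeros.** Condition (4) describes a Markov field on a complete bipartite graph. Moussouris (1974) showed on the four-cycle that a Markov field with zeros need not be a Gibbs distribution. Geiger et al. (2006) showed that it need not even be a limit of Gibbs distributions. Theorem 1 shows how far this failure extends: on a complete bipartite graph of linear size, the marginal of one side is essentially arbitrary, even if block Gibbs sampling must be ergodic.

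**Denoising Chains.** Bengio et al. (2014) observed that erasing a random variable and reconstructing it gives Gibbs sampling. Their corruption process is not factorised. Parallel updates of random independent sets, as in Section 4, were studied by Feng et al. (2017).

**Size of Harmoniums and Mixtures.** Le Roux and Bengio (2008) prove universality of (2) with one hidden unit per state. We use this idea on small faces for the upper bound of Theorem 2. The lower bound in Theorem 3(a) is the parity argument of Montúfar (2013).

**Sparsification.** Lemma 1 in Appendix B is a variant of the sparsifiers with bounded arboricity of Chu et al. (2018). We derive the form we need by sampling according to effective resistances (Spielman and Srivastava, 2011) and applying a theorem of Kyng et al. (2020).

## 6 EXAMPLES

**Independent Pixels.** A product distribution has $T_G=n$. It is represented with $T=1$ by a decoder that ignores $z$. Hence Theorem 1(b) is sharp.

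**Two Middle Layers.** Let $n=2r-1$, and let $\pi$ be uniform on the strings with $r-1$ or $r$ ones. The support graph is $r$-regular, and its second largest adjacency eigenvalue is $r-1$ (Brouwer et al., 1989). Glauber dynamics moves to each neighbour with probability $1/(2n)$, so $T_G=2n$. For any pair that represents $\pi$,

$$
\sum_i\operatorname{Var}(x_i\mid z)=\operatorname{Var}\Bigl(\sum_ix_i\Bigm| z\Bigr)\le\frac14,
\qquad \sum_i\operatorname{Var}_\pi x_i=\frac n4 .
$$

Thus $T\ge n$. Here the tree encoder is optimal up to a factor of two, however many latent bits are allowed.

**A Distribution Far from All Harmoniums.** The separation from (2) and the lower bound of Theorem 2 do not depend on representing a distribution exactly.

**Proposition 4.** *There is an absolute constant $c>0$ such that for every $n$ some $\pi\in\mathcal P_2$ has the following properties for all $k\ge n$.*

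(a) *If $160\,kn^2\le2^n$, then $\pi$ has total variation distance at least $1/32$ from the pixel marginal of every harmonium with $k$ latent bits.*

(b) *Every distribution $\tilde\pi$ with $|\tilde\pi-\pi|<\pi/4$ pointwise satisfies $T_k(\tilde\pi)\ge cn/\log k$.*

Comparison with the uniform distribution gives $T_G(\pi)\le2n$, so Glauber dynamics mixes in $O(n^2)$ steps. By Theorem 1 and Proposition 1, there are soft pairs with $2n-2$ latent bits, mixing time $O(n^2)$ and arbitrarily small inconsistency whose marginals approach $\pi$. These marginals stay at a constant distance from all harmoniums with up to $2^n/(160n^2)$ latent bits.

## 7 CONCLUSION

For Bernoulli VAEs, the collapse of consistent pairs to harmoniums does not extend to limits of nearly consistent pairs, even under rapid mixing. Consistent pairs sample in polynomial relaxation time exactly those distributions that Glauber dynamics does, and they need about one latent bit per pixel. The harmonium form persists on the faces explored in a single step, and this limits the speed of the chain.

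These results concern representation with an implicit prior. They do not cover a prescribed prior or Gaussian conditionals, and they do not show that gradient learning finds the pairs constructed here.

## References

B. C. Arnold and D. J. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *J. Royal Statistical Society B*, 53, 1991.

Y. Bengio, É. Thibodeau-Laufer, G. Alain, and J. Yosinski. Deep generative stochastic networks trainable by backprop. *ICML*, 2014.

J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

A. E. Brouwer, A. M. Cohen, and A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.

T. Chu, M. B. Cohen, J. Pachocki, and R. Peng. Constant arboricity spectral sparsifiers. arXiv:1808.05662, 2018.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

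W. Feng, Y. Sun, and Y. Yin. What can be sampled locally? *PODC*, 2017.

B. Flach, D. Schlesinger, and A. Shekhovtsov. Symmetric equilibrium learning of VAEs. *AISTATS*, 2024. arXiv:2307.09883.

D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics*, 34, 2006.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375, 2020.

N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20, 2008.

C. Liu, H. Tang, T. Qin, J. Wang, and T.-Y. Liu. On the generative utility of cyclic conditionals. *NeurIPS*, 2021.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

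G. Montúfar. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49, 2013.

J. Moussouris. Gibbs and Markov random systems with constraints. *J. Statistical Physics*, 10, 1974.

D. Schlesinger, B. Flach, and A. Shekhovtsov. Deep multivariate models with parametric conditionals. arXiv:2602.01953, 2026.

A. Shekhovtsov, D. Schlesinger, and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Computing*, 40, 2011.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

## A PROOFS

To represent $\pi$, it suffices to give a factorised encoder whose posteriors factorise and whose chain is irreducible on $\Omega$. We take the posterior as the decoder wherever $m(z)>0$. For $x\notin\Omega$ we may set $q(\cdot\mid x)=q(\cdot\mid x_0)$ with a fixed $x_0\in\Omega$, which makes such states transient. Unused latent bits are set to zero.

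Let $h(a,b)=ab/(a+b)$, with $h(0,0)=0$. This function is non-decreasing in both arguments, homogeneous of degree one, and lies between $\frac12\min(a,b)$ and $\min(a,b)$. If every posterior is supported on a vertex or an edge, then

$$
\mathbb E\operatorname{Var}(f\mid z)=\sum_{\{x,y\}}\bigl(f(x)-f(y)\bigr)^2\sum_z h\bigl(m(x,z),m(y,z)\bigr), \tag{6}
$$

where the outer sum runs over the edges in $\Omega$. Likewise $T_G=\sup_f\operatorname{Var}_\pi f/\mathcal D(f)$, where

$$
\mathcal D(f)=\frac1n\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})
=\frac1n\sum_{\{x,y\}}h\bigl(\pi(x),\pi(y)\bigr)\bigl(f(x)-f(y)\bigr)^2 . \tag{7}
$$

Taking a non-constant pixel as $f$ shows that $T_G\ge n$.

**Proof of Theorem 1.** (a) A code $z$ names a hidden child $c_z(v)$ at each inner node $v$ and states the parity of the other child. Let $E_z$ be the set of all $x\in\{0,1\}^n$ for which these $n-1$ statements are true. By construction,

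$$
q(z\mid x)=\mathbf 1[x\in E_z]\prod_v\frac{|c_z(v)|}{|v|}. \tag{8}
$$

The parity of $v$ and the statement at $v$ determine the parities of both children. Descending from the root, each value of the root parity therefore gives exactly one element of $E_z$. Hence $|E_z|=2$.

Let $i(z)$ be the leaf reached from the root by following hidden children. Every non-root node containing $i(z)$ is a hidden child, so this pixel occurs in no statement. Flipping it preserves $E_z$. Thus $E_z$ is an edge in direction $i(z)$.

By (8), the posterior given $z$ is $\pi$ conditioned on $E_z$, which factorises. If $\pi(E_z)=0$, let the decoder be uniform on $E_z$. For every $x$ and $i$, the probability that $i(z)=i$ is the product of the ratios $|c|/|v|$ along the path to $i$, which telescopes to $1/n$. The chain is therefore Glauber dynamics on $\Omega$, where it is irreducible. From any other state it reaches $\Omega$ with positive probability along a shortest path. So $\pi$ is the only stationary distribution.

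(b) Given $z$, the pixels are independent. The inequality of Efron and Stein (1981), followed by the law of total variance, gives

$$
\mathbb E\operatorname{Var}(f\mid z)\le\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i},z)\le\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})=n\,\mathcal D(f).
$$

Hence $T\ge T_G/n$. Uniqueness of the stationary distribution implies $T<\infty$, so $\Omega$ is connected. ∎

**Proof of Proposition 1.** All distances are in total variation.

(a) Clipping changes each $q(\cdot\mid x)$ by at most $k\eta$ and each $p(\cdot\mid z)$ by at most $n\eta$. The rows of $K^t$ therefore change by at most $t(n+k)\eta=\delta$. The new kernel $K_\eta$ has $\beta(t)\le\frac14+2\delta\le\frac12$. Its stationary distribution $m_\eta$ satisfies

$$
\|m_\eta-\pi\|=\|m_\eta K_\eta^t-\pi K^t\|\le\delta+\tfrac14\|m_\eta-\pi\|,
$$

so $\|m_\eta-\pi\|\le2\delta$. Each of the joints (3) is then within $2\delta+(n+k)\eta\le3\delta$ of the joint (4). They are thus within $6\delta$ of each other.

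All their entries are at least $\eta^{n+k}$. The two KL-divergences between them therefore sum to at most $12\delta(n+k)\ln(1/\eta)$, which also vanishes with $\delta$.

(b) The set of pairs and marginals is compact, so we may pass to a convergent subsequence. The two joints (3) have the same limit, which gives (4). The bound $\beta(t)\le1/2$ persists in the limit and makes the stationary distribution unique. ∎

**Proof of Proposition 2.** Let $z^j$ be $z$ with bit $j$ flipped. For $x\in F_z$ we have $m(x,z)>0$, and factorisation of the encoder gives

$$
\frac1{q_j(z_j\mid x)}=1+\frac{q(z^j\mid x)}{q(z\mid x)}=1+\frac{m(x,z^j)}{m(x,z)} .
$$

Multiplying over $j$ yields

$$
\pi(x)=m(x,z)\prod_{j=1}^k\Bigl(1+\frac{m(x,z^j)}{m(x,z)}\Bigr).
$$

Each $m(\cdot,z')$ is a product function because the decoder factorises. Since $m(\cdot,z)$ is positive on $F_z$, the ratios are product functions there as well. This is (5).

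For the second claim, the definition of $T$ gives $\operatorname{Var}_\pi x_i\le T\,\mathbb E\operatorname{Var}(x_i\mid z)$. Sum over $i$ and use $\sum_i\operatorname{Var}(x_i\mid z)\le\frac14\dim F_z$. ∎

**Proof of Theorem 2.** *Lower bound.* On a face of dimension $d$, a product function is a multiple of a product distribution, so it has $d+1$ parameters. The functions (5) on this face thus lie in the image of a polynomial map from $\mathbb R^{(k+1)(d+1)}$ to $\mathbb R^{2^d}$. For $d>d_+$ this image is a null set.

There are finitely many faces, and the form (5) is invariant under positive scaling. Hence almost every $\pi$ in the simplex has this form on no face of dimension above $d_+$. For such $\pi$, Proposition 2 gives $\dim F_z\le d_+$ in every representation. If $\pi\in\mathcal P_R$, then $\operatorname{Var}_\pi x_i\ge R/(1+R)^2\ge1/(4R)$. The second part of Proposition 2 now gives $T\ge n/(Rd_+)$.

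*Upper bound.* Put $d=d_-$, so that $1\le d\le n$. Split the pixels into $d$ non-empty groups of size at most $\lceil n/d\rceil$, and apply a tree encoder to each group. These $2(n-d)$ bits hide a random set $S$ containing one uniformly chosen pixel per group, and they reveal all other pixels. By (8), their likelihood is constant on the resulting face $F$.

Let $g(x)\in\{0,1\}^d$ be the vector of group parities. It maps every such face bijectively onto $\{0,1\}^d$. Add one latent bit $w_\gamma$ for each $\gamma\in\{0,1\}^d$. Given $x$, set $w_{g(x)}=1$ with probability $1-\pi_{\min}/\pi(x)$, and set all other $w_\gamma$ to zero. This encoder factorises and has at most $2n+2^d\le k$ bits.

If some $w_\gamma=1$, the posterior is concentrated on the unique point of $F$ with $g(x)=\gamma$. If $w=0$, it is proportional to $\pi(x)\cdot\pi_{\min}/\pi(x)$ on $F$, hence uniform. It factorises in both cases.

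Let $u$ be the uniform distribution on the cube and let $\hat f(A)$ denote the Fourier–Walsh coefficients of $f$. Only the case $w=0$ contributes to the conditional variance, so

$$
\begin{aligned}
\mathbb E\operatorname{Var}(f\mid z)
&=2^n\pi_{\min}\,\mathbb E_S\mathbb E_u\operatorname{Var}_u(f\mid x_{S^c})\\
&=2^n\pi_{\min}\sum_{A\ne\emptyset}\hat f(A)^2\,\mathbb P(A\cap S\ne\emptyset)
\ \ge\ \frac{2^n\pi_{\min}}{\lceil n/d\rceil}\operatorname{Var}_uf .
\end{aligned}
$$

Finally, $\operatorname{Var}_\pi f\le\mathbb E_\pi(f-\mathbb E_uf)^2\le2^n\pi_{\max}\operatorname{Var}_uf$. Hence $T\le R\lceil n/d\rceil$. ∎

**Proof of Proposition 3.** The posterior given $(s,z)$ is supported in the edge $E_z$, so it factorises. By (8), the coefficient of the edge $\{x,y\}$ in (6) is

$$
\frac1n\sum_s h\bigl(\pi(x)q_0(s\mid x),\,\pi(y)q_0(s\mid y)\bigr)\ \ge\ \frac\omega n\,h\bigl(\pi(x),\pi(y)\bigr),
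$$

where we used monotonicity and homogeneity of $h$. Comparison with (7) gives $T\le T_G/\omega$. ∎

## B LATENT SIZE

**Proof of Theorem 3(a).** Write $x=(u,b)$ with $u\in\{0,1\}^{n-1}$. Let $u_1,\dots,u_N$, with $N=2^{n-1}$, list these strings in Gray code order, so that consecutive strings are adjacent. Put $\varepsilon=\pi_{\min}/2$ and

$$
\rho_1(b)=\pi(u_1,b),\qquad \rho_{l+1}(b)=\pi(u_{l+1},b)-\varepsilon\rho_l(b).
$$

By induction, $0<\rho_l(b)\le1$. Define a joint distribution with $z\in\{0,1\}^{n-1}$ by

$$
m\bigl((u_l,b),u_l\bigr)=\rho_l(b)\quad(l\le N),\qquad 
m\bigl((u_{l+1},b),u_l\bigr)=\varepsilon\rho_l(b)\quad(l<N),
$$

and by zero elsewhere. Its pixel marginal is $\pi$. Given $x$, the code lies in an edge. Given $z$, the string $u$ lies in an edge and is independent of $b$. Both conditionals therefore factorise. The code $u_l$ links all states with $u\in\{u_l,u_{l+1}\}$, so the chain is irreducible.

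Conversely, a represented distribution is a mixture of $2^k$ product distributions. The set of strings with even parity contains no edge, so the uniform distribution on it needs $2^{n-1}$ components. Mixtures with $2^k$ components form a compact set. For $k<n-1$, this set therefore also misses all sufficiently close positive distributions. ∎

For part (b), let $G$ be the graph that the cube induces on $\Omega$. Give the edge $e=\{x,y\}$ the weight $c_e=\min\{\pi(x),\pi(y)\}$. For a subgraph $H$ put

$$
\mathcal E_H(f)=\sum_{e=\{x,y\}\in H}c_e\bigl(f(x)-f(y)\bigr)^2 .
$$

An *arc* is an edge with an orientation.

**Lemma 1.** *If $G$ is connected, there is a set of arcs, with at most $\Delta=384$ leaving each vertex, whose underlying graph $H$ satisfies $\mathcal E_G\le4n\,\mathcal E_H$.*

*Proof.* We use the following theorem of Kyng et al. (2020). Let $\xi_a$ be independent scalar random variables with finite support, let $u_a$ be vectors, and put $\sigma^2=\|\sum_a\operatorname{Var}(\xi_a)(u_au_a^\top)^2\|$, using the operator norm. Then some outcome satisfies $\|\sum_a(\xi_a-\mathbb E\xi_a)u_au_a^\top\|\le4\sigma$.

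Put $b_e=\sqrt{c_e}(\mathbf 1_x-\mathbf 1_y)$ and $L=\sum_eb_eb_e^\top$. With $L^+$ the pseudo-inverse, let $v_e=(L^+)^{1/2}b_e$ and $\tau_e=\|v_e\|^2$. Then $\sum_ev_ev_e^\top$ is the projection $\Pi$ onto the range of $L$. If $x$ is the endpoint of $e$ with the smaller probability, then

$$
\tau_e=\sup_f\frac{\langle b_e,f\rangle^2}{\mathcal E_G(f)}\ge\frac{c_e}{\mathcal E_G(\mathbf 1_x)}\ge\frac1n. \tag{9}
$$

Draw a spanning tree of $G$ with probability proportional to the product of its weights. By Kirchhoff's formula, it contains $e$ with probability $\tau_e$ (Lyons and Peres, 2016, Ch. 4). Root the tree at a fixed vertex. For an arc $a=(x,y)$, let $\tau_a$ be the probability that $y$ is the parent of $x$. The values on the two arcs of an edge $e$ sum to $\tau_e$, and the values on the arcs leaving a vertex sum to at most one. Discard arcs with $\tau_a=0$.

For an arc $a=(x,y)$ on the edge $e$, define

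$$
u_a=\sqrt{\tau_a}\,\bigl(v_e/\sqrt{\tau_e},\ \mathbf 1_x\bigr)\in\mathbb R^\Omega\oplus\mathbb R^\Omega .
$$

The matrix $U=\sum_au_au_a^\top$ is positive semidefinite. Its two diagonal blocks are $\Pi$ and a diagonal matrix with entries at most one, so $\|U\|\le2$.

Let $\xi_a=1/p_a$ with probability $p_a=\min\{1,256\tau_a\}$, and let $\xi_a=0$ otherwise. Then $\mathbb E\xi_a=1$ and $\operatorname{Var}\xi_a\le1/(256\tau_a)$. Since $\|u_a\|^2=2\tau_a$, we get $\sigma^2\le\|U\|/128\le1/64$. Fix an outcome with

$$
\Bigl\|\sum_a\xi_au_au_a^\top-U\Bigr\|\le\frac12, \tag{10}
$$

and keep the arcs with $\xi_a>0$. For these arcs, $\xi_a\tau_a=\max\{\tau_a,1/256\}$ lies in $[1/256,1]$.

By the second diagonal block of (10), the numbers $\xi_a\tau_a$ sum to at most $3/2$ over the arcs leaving a vertex. At most $384$ of these arcs are therefore kept. Evaluating the first block at the vector $L^{1/2}f$ gives

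$$
\sum_a\frac{\xi_a\tau_a}{\tau_e}\langle b_e,f\rangle^2\ge\frac12\,\mathcal E_G(f).
$$

By (9), each edge of $H$ has total coefficient at most $2n$ on the left. ∎

**Proof of Theorem 3(b).** Take the arcs of Lemma 1. The encoder has two parts.

The first part has $n$ bits. It copies $x$, except that bit $i$ is a fair coin if a kept arc leaves $x$ in direction $i$. Two states that can produce the same first part are at Hamming distance at most $2\Delta$.

The second part consists of $\ell=\lceil8\Delta\ln n\rceil$ fair switches. Switch $j$ acts on the parities of two disjoint pixel sets $A_j$ and $B_j$. We choose these sets so that, for every pixel set $D$ with $2\le|D|\le2\Delta$, there is a $j$ with both $|D\cap A_j|$ and $|D\cap B_j|$ odd.

Such a choice exists. For each $j$, assign every pixel independently to $A_j$, to $B_j$ or to neither, with equal probabilities. If $|D|=w\ge2$, both intersections are odd with probability

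$$
\tfrac14\bigl(1-2\cdot3^{-w}+(-3)^{-w}\bigr)\ge\tfrac29 .
$$

There are at most $n^{2\Delta}$ sets $D$, and $n^{2\Delta}(7/9)^\ell<1$ because $\ln(9/7)>1/4$.

Suppose two states differ exactly on such a set $D$. Then both inputs of some switch differ, and no statement of that switch is true for both states. Consequently, any two distinct states of $\Omega$ that can produce the same full code are adjacent. The cube has no triangles, so every posterior is supported on a vertex or an edge and factorises.

Now let $(x,y)$ be a kept arc in direction $i$. Consider a code $z$ whose first part is $y$, and in which each switch states the true parity of a set not containing $i$. Both $q(z\mid x)$ and $q(z\mid y)$ are at least $2^{-\Delta-\ell}$. By (6),

$$
\mathbb E\operatorname{Var}(f\mid z)\ge2^{-\Delta-\ell-1}\,\mathcal E_H(f).
$$

On the other hand, (7) and Lemma 1 give

$$
\operatorname{Var}_\pi f\le \frac{T_G}{n}\,\mathcal E_G(f)\le4T_G\,\mathcal E_H(f).
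$$

Hence $T\le2^{\Delta+\ell+3}\,T_G$ with $k=n+2\ell$, which proves the claim. ∎

## C DISTANCE TO HARMONIUMS

**Proof of Proposition 4.** Draw $\chi(x)\in\{1,2\}$ uniformly and independently for all $x$. Fix $k\ge n$ and a face $F$ of dimension $d\ge1$ with $N:=2^d\ge160\,kd^2$.

The $N$ values of a function $\rho$ of the form (5) on $F$ are polynomials of degree at most $D=d(k+1)$ in $P=2d(k+1)$ variables. For $N\ge P$, such polynomials realise at most $(8eDN/P)^P$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). The number of possible sets $\{x\in F:\rho(x)>3/2\}$ is therefore at most

$$
(4eN)^P\le e^{13kd^2}.
$$

By Hoeffding's inequality, the indicator of a fixed set agrees with that of $\{\chi=2\}$ on more than $3N/4$ points of $F$ with probability at most $e^{-N/8}\le e^{-20kd^2}$. There are $3^n$ faces, and $3^n\sum_{k\ge n}e^{-7k}<1$. We can thus fix $\chi$ so that, for all such $k$, $F$ and $\rho$,

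$$
|\rho-\chi|\ge\tfrac12\quad\text{on at least a quarter of }F. \tag{11}
$$

Put $\pi=\chi/Z$, where $Z=\sum_x\chi(x)\le2^{n+1}$.

(a) Let $\tilde\pi$ be the pixel marginal of a harmonium with $k$ latent bits. Apply (11) to $\rho=Z\tilde\pi$ on the whole cube. It gives $\sum_x|\tilde\pi(x)-\pi(x)|\ge2^n/(8Z)\ge1/16$.

(b) Here $|Z\tilde\pi-\chi|<1/2$ everywhere. By (11) and Proposition 2, every face $F_z$ in a representation of $\tilde\pi$ has a dimension $d$ with $d=0$ or $2^d<160\,kd^2$. Hence $d=O(\log k)$. Since $\tilde\pi\in\mathcal P_4$, each pixel has variance at least $1/16$. The second part of Proposition 2 gives $T\ge cn/\log k$. ∎
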